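# On the Complexity of Finding the Smallest Cut and Code Sparsifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigorescu and Moayyedi (arXiv:2510.03184) asked how hard it is to find the smallest sparsifier of a given code, and proved NP-hardness for unweighted one-sided $\frac12$-sparsifiers. We study their question for the standard weighted $(1\pm\varepsilon)$-sparsifiers. For the cuts of an $n$-vertex graph, we give a randomized polynomial-time algorithm whose output has error $O(\varepsilon\log^7 n)$ and is at most $O(\log^2 n)$ times larger than the smallest sparsifier of error $\varepsilon$. Some loss of accuracy is needed: unless NP has quasi-polynomial-time algorithms, the minimum size at error $\varepsilon$ cannot be approximated within $2^{\log^{1-\delta}n}$. Under the same assumption, no such algorithm exists for general binary linear codes of dimension $k$. There the size cannot be approximated within $k^{1-\delta}$, even if the error may grow by a factor $2^{\log^{1-\delta}k}$.

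## 1 Introduction

Let $\mathcal C\subseteq\mathbf F_2^E$ be a linear code whose coordinates have positive weights $w_e$. An *$\varepsilon$-sparsifier* of $\mathcal C$ is a vector $y\in\mathbf R_{\ge0}^E$ such that
$$\Big|\sum_{e:\,c_e=1}(y_e-w_e)\Big|\le\varepsilon\sum_{e:\,c_e=1}w_e\qquad\text{for all }c\in\mathcal C .$$
Its *size* is its number of nonzero entries. When the codewords are the cuts of a graph, $y$ is a *cut sparsifier*.

Cut sparsifiers are due to Benczúr and Karger [BK96], and code sparsifiers to Khanna, Putterman and Sudan [KPS24]. The worst case is understood. Size $O(n/\varepsilon^2)$ suffices for graphs on $n$ vertices [BSS12], and this is tight [ACK+16, CKST19]. Size $O(k/\varepsilon^2)$ suffices for binary codes of dimension $k$ [BKMT26]. A particular input may do much better: a dense graph can have a cut sparsifier of size $O(n)$ at $\varepsilon=\Theta(n^{-3})$.

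Grigorescu and Moayyedi [GM25] raised the problem of finding the best sparsifier for a given input. They proved it NP-hard for the unweighted one-sided $\frac12$-sparsifiers of Oveis Gharan and Sahami [GS25]. For graphs, that variant amounts to finding a maximum join in a cographic matroid, which is also NP-hard [BBN26]. We consider the weighted two-sided problem.

> **Minimum Code Sparsifier Problem (OptCodeSparsifier)**
> **Instance:** A binary linear code given by its generators, positive rational weights, and $\varepsilon\in(0,1)$.
> **Output:** An $\varepsilon$-sparsifier of the least possible size, denoted $\mathrm{opt}_\varepsilon$.

OptCutSparsifier is the special case of the cuts of a connected weighted graph on $n$ vertices. A *$(\lambda,\gamma)$-approximation* is a polynomial-time algorithm that returns a $\lambda\varepsilon$-sparsifier of size at most $\gamma\cdot\mathrm{opt}_\varepsilon$.

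Since $\mathrm{opt}_\varepsilon\ge n-1$, the algorithm of [BSS12] is a $(1,O(\min\{n,\varepsilon^{-2}\}))$-approximation for cuts. We know of no better guarantee in the literature. Our main result removes the dependence on $\varepsilon$.

**Theorem 1 (Approximation of OptCutSparsifier).** *OptCutSparsifier has a randomized $(O(\log^7n),O(\log^2n))$-approximation, which succeeds with probability at least $1-1/n$. This holds even if the optimum may use new edges and negative weights.*

The theorem improves on [BSS12] when $\varepsilon\ll\log^{-8}n$. It cannot be obtained from spectral sparsifiers, which may all be $\Omega(n)$ times larger than the best cut sparsifier (Remark 1).

The next theorem shows that the error has to be relaxed.

**Theorem 2 (Approximation Hardness of OptCutSparsifier).**

1. *There is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, there is no $(1,\varepsilon^{-c})$-approximation unless $\mathsf P=\mathsf{NP}$.*
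2. *For every constant $\delta>0$, there is no $(1,2^{\log^{1-\delta}n})$-approximation unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\log^{O(1)}n})$.*
3. *For constants $\lambda,\gamma\ge1$, a $(\lambda,\gamma)$-approximation would approximate the value of uniform sparsest cut within $O(\lambda\log2\gamma)$ in polynomial time.*

Regarding item 3, a recent preprint [OAI26] proves that every constant-factor approximation of uniform sparsest cut is NP-hard. We leave open whether constant $\lambda$ is possible with polylogarithmic $\gamma$.

Finally, Theorem 1 does not extend from graphs to codes.

**Theorem 3 (Approximation Hardness of OptCodeSparsifier).** *Fix $\delta\in(0,1)$. For codes of dimension $k$, even with unit weights, there is no $(\lambda,k^{1-\delta})$-approximation:*

1. *for any constant $\lambda\ge1$, unless $\mathsf P=\mathsf{NP}$;*
2. *for $\lambda=2^{\log^{1-\delta}k}$, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\log^{O(1)}n})$.*

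The same reductions rule out randomized algorithms under the randomized versions of these assumptions.

### 1.1 Preliminaries

Let $G=(V,E,w)$ be connected, with $n\ge2$. For real weights $y$ on pairs of vertices and $S,T\subseteq V$, put
$$\langle S,T\rangle_y=\sum_{uv}y_{uv}(1_S(u)-1_S(v))(1_T(u)-1_T(v)),\qquad \mathrm{cut}_y(S)=\langle S,S\rangle_y .$$
Write $c(S)=\mathrm{cut}_w(S)$. For a family $I$ of vertex sets, write $\|I\|=\sum_{A\in I}c(A)$.

We use Räcke's hierarchical decomposition [Räc02], in the polynomial-time form of Harrelson, Hildrum and Rao.

**Theorem 4 ([HHR03]).** *One can compute in polynomial time a laminar family $\mathcal A$ of at most $2n$ nonempty proper subsets of $V$, called clusters, with the following properties.*

- *$\mathcal A$ is partitioned into $h=O(\log n)$ levels, each consisting of disjoint sets.*
- *For every $S\subseteq V$ there is $z\in\{0,\pm1\}^{\mathcal A}$ such that $1_S-\sum_Az_A1_A$ is constant and $\|\operatorname{supp}z\|\le\alpha\,c(S)$, where $\alpha=O(\log^2n\log\log n)$.*

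The usual statement concerns the decomposition tree, in which the edge above $A$ has capacity $c(A)$. It gives a tree cut of capacity at most $\alpha c(S)$ separating $S$ from $V\setminus S$. To obtain $z$, label the two sides by $1$ and $0$, and let $z_A$ be the label of $A$ minus that of its parent.

A *pair* is $\pi=\{A,B\}$ with $A,B\in\mathcal A$, possibly equal. Let $E_\pi$ be the set of edges of $G$ cut by both clusters, and put
$$y(\pi)=\sum_{e\in E_\pi}y_e,\qquad c_\pi=\min\{c(A),c(B)\}.$$
An edge is cut by at most $2h$ clusters, so it lies in at most $3h^2$ sets $E_\pi$.

For $y$ supported on $E$, the value $\langle A,B\rangle_y$ is $y(\pi)$ if the clusters are nested and $-y(\pi)$ if they are disjoint. So for $S$ and $z$ as in Theorem 4,
$$\mathrm{cut}_y(S)=\sum_{\pi\subseteq\operatorname{supp}z}\sigma_\pi\,y(\pi),\qquad|\sigma_\pi|\le2,\tag{1}$$
where $\sigma_\pi$ depends only on $\pi$ and on the entries of $z$ at its clusters.

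Our reductions start from two classical results.

**Theorem 5 ([Pet94]).** *For some constant $\eta_0>0$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least an $\eta_0$ fraction of the edges monochromatic.*

**Theorem 6 ([ABSS97]; see [GM25, Theorem 3]).** *Given a linear code $\mathcal C_0\subseteq\mathbf F_2^N$, a string $s$ and an integer $d\ge1$, consider distinguishing $\mathrm{dist}(s,\mathcal C_0)\le d$ from $\mathrm{dist}(s,\mathcal C_0)\ge gd$. This is NP-hard for every constant $g>1$. For $g=2^{\log^{1-\delta}N}$ with fixed $\delta\in(0,1)$, it has no polynomial-time algorithm unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\log^{O(1)}n})$.*

### 1.2 Organization

Section 2 shows that a small cut sparsifier forces a certain linear program to have a cheap solution. Section 3 turns such a solution back into a sparsifier, which proves Theorem 1. Section 4 proves the hardness results.

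## 2 Plans of Small Cost

By (1), the error on any cut is controlled by the errors on pairs. A plan specifies how accurately each pair is to be preserved.

**Definition 1.** A *plan* gives each pair $\pi$ with $E_\pi\neq\emptyset$ one of the following options.

- *Exact.* The cost is $1$.
- *Free.* The cost is $0$, and we set $\theta_\pi=1$.
- *Capped*, with a parameter $\theta_\pi\in\{1,\frac12,\frac14,\dots\}$. The *cap* is $\kappa_\pi=\theta_\pi\varepsilon c_\pi$ and the cost is $w(\pi)/\kappa_\pi$. This option is available only if its cost is at most $1$.

Each free or capped pair also names one of its clusters as its *owner*. The *load* of a cluster under weights $y$ is
$$\mathrm{load}_y(A)=\sum_{\pi\text{ owned by }A}\theta_\pi\,y(\pi).$$
The plan is *$K$-feasible* if $\mathrm{load}_w(A)\le K\varepsilon\,c(A)$ for every $A$. Its cost is the sum of the costs of its pairs.

Throughout this section, $H$ is any real-weighted graph on $V$ with $s$ edges such that $\Delta=w-w_H$ satisfies $|\mathrm{cut}_\Delta(S)|\le\varepsilon c(S)$ for all $S$. Since $\varepsilon<1$, the graph $H$ is connected, so $s\ge n-1$.

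**Theorem 7.** *Let $K=C_0h\log n$ for a sufficiently large absolute constant $C_0$. Given only $G$, $\mathcal A$ and $\varepsilon$, one can compute in polynomial time a $K$-feasible plan of cost $O(h^2s)$.*

Call a pair *marked* if its clusters are nested, or if they are disjoint and joined by an edge of $H$. There are at most $2nh+h^2s=O(h^2s)$ marked pairs, so we can afford to make them all exact. Every unmarked pair $\pi=\{A,B\}$ satisfies
$$\langle A,B\rangle_\Delta=-w(\pi)\le0 .$$
The next three lemmas use this common sign to bound the weight of the unmarked pairs. They are related in spirit to the rigidity theorem of [CKST19], which says that two regular graphs with very similar cuts share many edges.

**Lemma 1.** *For all $S,T\subseteq V$, $|\langle S,T\rangle_\Delta|\le\varepsilon(c(S)+c(T))$.*

*Proof.* Checking one edge at a time gives
$$2\langle S,T\rangle_\Delta=\mathrm{cut}_\Delta(S\cap T)+\mathrm{cut}_\Delta(S\cup T)-\mathrm{cut}_\Delta(S\setminus T)-\mathrm{cut}_\Delta(T\setminus S).$$
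Both $c(S\cap T)+c(S\cup T)$ and $c(S\setminus T)+c(T\setminus S)$ are at most $c(S)+c(T)$. ∎

**Lemma 2.** *Let $v\in\mathbf R^J$ be nonpositive outside a set $D$ of $d$ coordinates, and let $W=\sum_{B\notin D}|v_B|$. Let $J_p$ contain each coordinate independently with probability $p\le\frac12$. Then*
$$\mathbb E\Big|\sum_{B\in J_p}v_B\Big|\ge\frac{pW}{6\sqrt{1+pd}} .$$

*Proof.* Let $P=\sum_{B\in D}|v_B|$. If $P\le W/2$, the mean of the sum has absolute value at least $pW/2$, and we are done.

Otherwise, take an independent copy $J_p'$, and let $R$ be the set of coordinates of $D$ on which the two copies differ. Each coordinate of $D$ lies in $R$ independently with probability $q=2p(1-p)\ge p$. Conditioned on where the copies differ, the difference of the two sums has independent uniform signs. The inequalities of Khintchine, Cauchy–Schwarz and Jensen give, in that order,
$$2\,\mathbb E\Big|\sum_{B\in J_p}v_B\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_{B\in R}v_B^2\Big)^{1/2}\ge\frac1{\sqrt2}\,\mathbb E\sum_{B\in R}\frac{|v_B|}{\sqrt{|R|}}\ge\frac{qP}{\sqrt{2(1+qd)}} .$$
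The last expression increases with $q$. Now use $q\ge p$ and $P>W/2$. ∎

**Lemma 3.** *Let $I,J\subseteq\mathcal A$, each contained in a single level. For $A\in I$, let $d_A$ be the number of $B\in J$ with $\{A,B\}$ marked, and let $W_A$ be the sum of $w(\{A,B\})$ over the other $B\in J$. Then for every $\mu>0$,*
$$\sum_{A\in I}\frac{\mu W_A}{\sqrt{1+\varepsilon\mu c(A)}}=O\Big(\sum_{A\in I}d_A+\varepsilon\mu(\|I\|+\|J\|)\log n\Big).$$

*Proof.* Let $I'\subseteq I$ and $J'\subseteq J$. Split $I'$ in two according to the sign of $\sum_{B\in J'}\langle A,B\rangle_\Delta$. Applying Lemma 1 to the union of each part and the union of $J'$ gives
$$\sum_{A\in I'}\Big|\sum_{B\in J'}\langle A,B\rangle_\Delta\Big|\le\varepsilon(\|I'\|+2\|J'\|).$$
Set $J'=J_p$, take expectations, and apply Lemma 2. With $u_A=\varepsilon\mu c(A)$, we obtain
$$\sum_{A\in I'}\frac{\mu W_A}{6\sqrt{1+pd_A}}\le\sum_{A\in I'}\frac{u_A}p+2\varepsilon\mu\|J\| .\tag{2}$$

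We choose the sampling rate separately for each $A$. Let $p_A$ be the power of two with
$$\frac{1+u_A}{4(1+u_A+d_A)}<p_A\le\frac{1+u_A}{2(1+u_A+d_A)} .$$
Then $1+p_Ad_A\le2(1+u_A)$ and $u_A/p_A\le4(u_A+d_A)$. Since $d_A\le n$, only $O(\log n)$ values of $p_A$ occur. Summing (2) over these values $p$, with $I'=\{A:p_A=p\}$, proves the lemma. ∎

**Corollary 1.** *For $x\in\mathbf R^{\mathcal A}_{\ge0}$, write $x_\pi=\min_{A\in\pi}x_A$. Then*
$$\sum_{\pi\text{ unmarked}}\frac{x_\pi w(\pi)}{\sqrt{1+\varepsilon x_\pi c_\pi}}=O\Big(h^2s+\varepsilon h\log n\sum_Ax_Ac(A)\Big).$$

*Proof.* Rounding each positive $x_A$ down to a power of two changes the left side by a factor of at most $2$, so assume this has been done. For each ordered pair of levels $\mathcal A_i,\mathcal A_j$ and each power of two $\mu$, apply Lemma 3 to the two rectangles
$$\{A\in\mathcal A_i:x_A=\mu\}\times\{B\in\mathcal A_j:x_B\ge\mu\},$$
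$$\{A\in\mathcal A_i:x_A>\mu\}\times\{B\in\mathcal A_j:x_B=\mu\}.$$

These rectangles partition the ordered pairs with $x_\pi>0$, and $x_\pi=\mu$ on each. An unmarked pair contributes the desired term when its cluster of smaller $c$-value comes first. Each marked pair is counted at most twice among the $d_A$. Each cluster $A$ occurs in $O(h)$ rectangles for each $\mu\le x_A$, and these values of $\mu$ sum to at most $2x_A$. ∎

*Proof of Theorem 7.* Consider the linear program in which each pair chooses a probability distribution over its options, owners included. It minimises the expected cost, subject to the expected load of each $A$ being at most $K\varepsilon c(A)$. Making every pair exact is feasible. The program has polynomial size, because a capped option needs $\theta_\pi\ge w(\pi)/(\varepsilon c_\pi)$.

By duality, its value is
$$\max_{x\ge0}\Big[\sum_\pi\min_{\text{options}}\big(\text{cost}+x_{\text{owner}}\,\theta_\pi w(\pi)\big)-K\varepsilon\sum_Ax_Ac(A)\Big],\tag{3}$$
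where the exact option contributes $1$. The marked pairs therefore contribute $O(h^2s)$ in total.

For an unmarked pair, choose the owner with the smaller $x$-value and put $a=\varepsilon x_\pi c_\pi$.

- If $a\le1$, the free option contributes $x_\pi w(\pi)$.
- If $a>1$, take the power of two $\theta_\pi\in(\frac1{2\sqrt a},\frac1{\sqrt a}]$. The capped option contributes at most $3x_\pi w(\pi)/\sqrt a$. If it is unavailable, its cost exceeds $1$, and the exact option contributes less.

In both cases the minimum is at most $5x_\pi w(\pi)/\sqrt{1+a}$. By Corollary 1, the value (3) is $O(h^2s)$ once $C_0$ is large enough.

The program has one equation per pair and at most $2n$ load constraints. So in a basic optimal solution, at most $2n$ pairs use more than one option. Making those pairs exact adds at most $2n$ to the cost and increases no load. ∎

## 3 Near-Optimal Cut Sparsifiers (Proof of Theorem 1)

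We round a plan by repeated partial colouring. This approach to sparsification is due to Reis and Rothvoss [RR20], and it was combined with linear constraints in [JRT24, LWZ24]. We use Rothvoss's Gaussian projection [Rot17], analysed through Stein's formula as in [MW00].

**Lemma 4.** *Let $Y\subseteq\mathbf R^a$ be a subspace of dimension at least $a/2$, and let $g$ be a standard Gaussian vector. Let $\xi$ be the point of $Y\cap[-1,1]^a$ nearest to $4g$. Then $\xi$ has at least $a/8$ coordinates equal to $-1$ in expectation, and $\mathbb E\,e^{\langle v,\xi\rangle}\le e^{8|v|^2}$ for all $v$.*

*Proof.* The map $g\mapsto\xi$ is odd and $4$-Lipschitz, so the second claim is the Gaussian concentration inequality.

Let $F$ be the face of the polytope that contains $\xi$ in its relative interior. Almost everywhere, the Jacobian of the map is $4$ times the orthogonal projection onto the directions of $F$. Gaussian integration by parts gives
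$$4\,\mathbb E\dim F=\mathbb E\langle g,\xi\rangle\le\sum_i\mathbb E|g_i|\le a .$$
At least $\dim Y-\dim F$ coordinates of $\xi$ equal $\pm1$, so their expected number is at least $a/4$. By symmetry, half of them are $-1$ in expectation. ∎

Given a plan, let $\kappa_e$ be the least cap of a capped pair $\pi$ with $e\in E_\pi$, or $\infty$ if there is none. An edge is *active* if $0<y_e<\kappa_e$. The *invariants* are the following linear functions of $y$:
$$y(\pi)\ \text{ for each exact }\pi,\qquad\mathrm{load}_y(A)\ \text{ for each }A\in\mathcal A,\qquad\sum_ey_e/\kappa_e .$$
Let $r$ be their number.

> **Algorithm 1: Approximating OptCutSparsifier**
> **Input:** $G$ and $\varepsilon$.
> 1. Compute $\mathcal A$ by Theorem 4 and a plan by Theorem 7. Set $y\leftarrow w$.
> 2. Repeat for $T=\Theta(\log n)$ rounds, stopping if at most $2r$ edges are active:
>    - Let $Y$ be the space of vectors $\xi$, indexed by the active edges, for which the update $y_e\leftarrow y_e(1+\xi_e)$ preserves every invariant.
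>    - Draw $\xi\in Y$ by Lemma 4 and perform the update.
> 3. Output $y$.

Each round solves one convex quadratic program. We analyse the algorithm over the reals. All the estimates below tolerate an additive error of $\varepsilon\min_ew_e/n^{10}$ per edge and round, so polynomially many bits suffice.

*Proof of Theorem 1.* Apply Theorem 7 with an optimal $H$, so that $s=\mathrm{opt}_\varepsilon$ and $r=O(h^2s)$. The weights $y$ stay nonnegative and supported on $E$.

**Size.** An inactive edge never changes. Each round deletes at least an eighth of the active edges in expectation. So for a suitable $T$, at most $2r$ edges are active at the end, except with probability $1/(2n)$.

Every other surviving edge has $y_e\ge\kappa_e$. The number of such edges is at most
$$\sum_e\frac{y_e}{\kappa_e}=\sum_e\frac{w_e}{\kappa_e}\le\sum_{\pi\text{ capped}}\frac{w(\pi)}{\kappa_\pi}=O(h^2s).$$
The output therefore has size $O(s\log^2n)$.

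**Error.** Fix $S$, take $z$ from Theorem 4, and let $I=\operatorname{supp}z$. By (1), the error on $S$ is
$$\sum_{\pi\subseteq I}\sigma_\pi\,(y(\pi)-w(\pi)).$$
Exact pairs contribute nothing. Every free pair in this sum has its owner in $I$, so the free pairs contribute at most
$$2\sum_{A\in I}(\mathrm{load}_y(A)+\mathrm{load}_w(A))\le4K\varepsilon\|I\|$$
in absolute value.

For a power of two $\ell$, let $X_\ell(z)$ be the contribution of the capped pairs with $c_\pi\in[\ell,2\ell)$. It depends only on the restriction of $z$ to $I_\ell=\{A\in I:c(A)\ge\ell\}$. Note that $\ell|I_\ell|\le\|I_\ell\|\le\|I\|$.

One round changes $X_\ell(z)$ by $\sum_{e\text{ active}}b_ey_e\xi_e$, where $b_e$ is the sum of $\sigma_\pi$ over those of these pairs with $e\in E_\pi$. This sum has at most $3h^2$ terms, and for active $e$ each has $y_e<\kappa_\pi\le2\theta_\pi\varepsilon\ell$. Because the loads are invariant, in every round
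$$\sum_{e\text{ active}}b_e^2y_e^2\le12h^2\sum_\pi\kappa_\pi y(\pi)\le24h^2\varepsilon\ell\sum_{A\in I_\ell}\mathrm{load}_y(A)\le24h^2K\varepsilon^2\ell\|I_\ell\|=:\nu .$$

Applying Lemma 4 conditionally in each round gives $\mathbb E\,e^{tX_\ell(z)}\le e^{8T\nu t^2}$ for all real $t$. Hence
$$\Pr\Big[|X_\ell(z)|>\sqrt{32\,C\,T\nu\,|I_\ell|\ln n}\Big]\le2n^{-C|I_\ell|}.$$
At most $2n$ values of $\ell$ occur, and there are at most $(4n)^j$ restrictions with support size $j$. Take a union bound with $C$ a large constant. Except with probability $1/(2n)$, for all $z$ and $\ell$,
$$|X_\ell(z)|=O\big(h\sqrt{KT\log n}\big)\,\varepsilon\|I\|=O(\log^3n)\,\varepsilon\|I\| .\tag{4}$$

It remains to sum over $\ell$. If $\ell>\|I\|$, then $X_\ell(z)=0$. For the $O(\log n)$ values with $\|I\|/n^4\le\ell\le\|I\|$, we use (4).

For smaller $\ell$, observe that $|y_e-w_e|\le2\kappa_e$ for every edge. Indeed, a weight changes only while it is below $\kappa_e$, and it at most doubles in a round. There are $O(n^2)$ pairs and $O(n^2)$ edges, so $|X_\ell(z)|=O(n^4\varepsilon\ell)$. These bounds sum to $O(\varepsilon\|I\|)$.

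The total error is therefore $O(\varepsilon\log^4n)\,\|I\|$. Since $\|I\|\le\alpha c(S)$, this is $O(\varepsilon\log^7n)\,c(S)$. ∎

## 4 Hardness of Approximation (Proof of Theorems 2 and 3)

The reductions exploit a dense bipartite graph whose sparsification error barely improves until a large share of its edges is kept. A small change in the permitted error then causes a large change in the optimal size.

Let $\Sigma$ be a weighted graph, the *skeleton*, on a set $U$ and possibly one further vertex $o$. Let $U$ be partitioned into $R$ groups of size $q$. Choose a multiple $L$ of $q$ such that $M=RL$ is at least the number of edges of $\Sigma$.

Form $G(\Sigma)$ by adding $L$ *light* vertices for each group. Each light vertex is joined to every vertex of its group by an edge of weight $1/L$. These *light edges* have total weight $|U|$. For $J\subseteq U$, let $J_g$ be the part of $J$ in group $g$.

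**Lemma 5.**

1. *If $\varepsilon\,\mathrm{cut}_\Sigma(J)\ge2|J|-\frac2q\sum_g|J_g|^2$ for all $J\subseteq U$, then $G(\Sigma)$ has an $\varepsilon$-sparsifier of size at most $2M$.*
2. *Let $y$ be an $\eta$-sparsifier of $G(\Sigma)$. For a light vertex $a$, put $D_a(J)=\sum_{b\in J}(y_{ab}-w_{ab})$. Then $\sum_a|D_a(U)|\le\eta|U|$, and for all $J\subseteq U$,*
$$\sum_a|D_a(J)|\le\eta\,\mathrm{cut}_\Sigma(J)+2\eta|U| .$$

*Proof.* For item 1, keep $\Sigma$. Keep one edge at each light vertex, with weight $q/L$, so that each vertex of $U$ receives $L/q$ of these edges. All weighted degrees are preserved.

Consider a cut $S$, complemented if necessary so that $o\notin S$. Let $J=S\cap U$, and let $I$ be the set of light vertices in $S$. The error on $S$ is $-2\sum_{a\in I}D_a(J)$. Since $\sum_aD_a(J)=0$, its absolute value is at most
$$\sum_a|D_a(J)|=\sum_g2|J_g|(1-|J_g|/q)\le\varepsilon\,\mathrm{cut}_\Sigma(J).$$

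For item 2, the first claim follows from the cuts $\{a\}$. For the second, adding a light vertex $a$ to $I$ changes the error on $I\cup J$ by $D_a(U)-2D_a(J)$, whatever $I$ is. Comparing the sets $I$ that maximise and minimise the error gives
$$\sum_a|D_a(U)-2D_a(J)|\le2\eta(\mathrm{cut}_\Sigma(J)+|U|).$$
The triangle inequality finishes the proof. ∎

**Remark 1.** Take one group, $L=q$ and $\varepsilon=q^{-3}$, and let $\Sigma$ join $o$ to each vertex of $U$ with weight $2/\varepsilon$. Then $\mathrm{opt}_\varepsilon\le2q$. Now consider a spectral sparsifier of error $\lambda\varepsilon$, and let $I$ be the set of light vertices whose edge to a given $b\in U$ is deleted. The spectral condition gives
$$|I|/q\le\lambda\varepsilon\sqrt{c(\{b\})\,c(I)}\le\sqrt3\,\lambda/q .$$
So for every $\lambda\le q/4$, the spectral sparsifier has at least $q^2/2$ edges.

We next build a skeleton from a 3-colouring instance $\Gamma=(V_0,E_0)$ without isolated vertices. Let $\Omega$ be the set of $(e,\tau)$, where $e\in E_0$ and $\tau$ is one of the six proper colourings of $e$. For $f\in\mathbf R^\Omega$, put $(Nf)(e)=\sum_\tau f(e,\tau)$ and
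$$Q_1(f)=\frac1{|E_0|}\Big(\sum_{e,\tau}f(e,\tau)\Big)^2,\qquad Q_2(f)=\sum_{v\in V_0}\sum_{i=1}^3\frac1{2\deg v}\Big(\sum_{e\ni v,\ \tau(v)=i}f(e,\tau)\Big)^2 .$$
We can write $\frac12(Q_1+Q_2)(f)=|Pf|^2$ for an entrywise nonnegative matrix $P$. The matrix $P^{\mathsf T}P$ is rational, and each of its rows sums to $4$.

The following lemma is an instance of Dinur and Steurer's analysis of parallel repetition [DS14]. We include a proof.

**Lemma 6.** *There is a rational constant $\rho\in[\frac34,1)$ with the following property. If every 3-colouring of $\Gamma$ leaves at least an $\eta_0$ fraction of the edges monochromatic, then*
$$|P^{\otimes m}f|^2\le\rho^m\,|N^{\otimes m}f|^2\qquad\text{for all }m\ge1\text{ and all }f\ge0 .$$

*Proof.* Let $\rho=1-\beta$, where $0<\beta\le(\eta_0/13)^2$ is rational. First take $m=1$. Suppose that $F=Nf$ is a unit vector and $|Pf|^2>1-\beta$.

By convexity, keeping $F$ fixed, we may assume that $f(e,\cdot)$ is supported on a single colouring $\tau_e$ for each $e$. Then $Q_1$ and $Q_2$ are positive semidefinite forms in $F$ of norm at most $1$, so both exceed $1-2\beta$. Let $u$ be the uniform unit vector. The bound on $Q_1$ gives $|F-u|\le2\sqrt\beta$, and hence $Q_2(u)\ge1-6\sqrt\beta$.

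Let $p_{v,i}$ be the fraction of edges $e\ni v$ with $\tau_e(v)=i$. Then
$$Q_2(u)=\sum_v\frac{\deg v}{2|E_0|}\sum_ip_{v,i}^2\le\sum_v\frac{\deg v}{2|E_0|}\max_ip_{v,i}.$$
So the plurality colouring disagrees with $\tau_e$ on at most a $12\sqrt\beta<\eta_0$ fraction of the edges $e$. It colours all other edges properly, which is a contradiction.

For general $m$, replace the factors $P$ by $N$ one at a time. At each step, applying the other $m-1$ factors to $f$ gives a nonnegative vector. Apply the case $m=1$ to each of its slices and add the resulting inequalities. ∎

*Proof of Theorem 2, items 1 and 2.* Let $U=\Omega^m$, with one group for each element of $E_0^m$. Thus $q=6^m$ and $R=|E_0|^m$. Let $t=\rho^{-m}$, take any $\varepsilon\le q^{-2}$, and put $B=(P^{\mathsf T}P)^{\otimes m}$.

In $\Sigma$, join distinct $i,j\in U$ with weight $2tB_{ij}/(\varepsilon q)$. Join each $i\in U$ to $o$ with weight $2(1-t4^m/q)/\varepsilon$, which is positive because $\rho\ge\frac34$. The rows of $B$ sum to $4^m$, so
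$$\varepsilon\,\mathrm{cut}_\Sigma(J)=2|J|-\frac{2t}q\,|P^{\otimes m}1_J|^2\qquad\text{for all }J\subseteq U.\tag{5}$$

Suppose first that $\Gamma$ is far from 3-colourable in the sense of Theorem 5. We have $|N^{\otimes m}1_J|^2=\sum_g|J_g|^2$. By (5), Lemma 6 and Lemma 5(1), it follows that $\mathrm{opt}_\varepsilon\le2M$.

Suppose instead that $\Gamma$ is 3-colourable. The six permutations of a proper colouring partition $\Omega$ into six sets $J$. Each contains one element per edge and satisfies $|P1_J|^2=|E_0|$. Their products partition $U$ into $q$ sets $J$, each meeting every group exactly once, with
$$\varepsilon\,\mathrm{cut}_\Sigma(J)=2R(1-t/q).$$

Let $y$ be an $\varepsilon$-sparsifier that keeps $\zeta M$ light edges. Summing Lemma 5(2) over these $q$ sets gives
$$\sum_{e\text{ light}}|y_e-w_e|\le2|U|(1-t/q)+2\varepsilon q|U| .$$
The deleted light edges have total weight $|U|(1-\zeta/q)$, while the total light weight changes by at most $\varepsilon|U|$. So the same sum is at least $2|U|(1-\zeta/q)-\varepsilon|U|$. Comparing the two bounds,
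$$\zeta\ge t-\varepsilon q^2-\varepsilon q/2\ge t-2 .$$

The size of the output of a $(1,\gamma)$-approximation therefore distinguishes the two cases whenever $\gamma<(t-2)/2$. With $L=q|U|$, the graph has $n=(6|E_0|)^{O(m)}$ vertices.

For item 1, take $m=\lfloor\log_{36}(1/\varepsilon)\rfloor$. The reduction runs in polynomial time, and $t=\varepsilon^{-\Omega(1)}$.

For item 2, take $m=\lceil\log^a|E_0|\rceil$ for a constant $a>1/\delta$, and $\varepsilon=q^{-2}$. The reduction runs in quasi-polynomial time, and $\log t=\Omega(\log^{a/(a+1)}n)$, which grows faster than $\log^{1-\delta}n$. ∎

*Proof of Theorem 2, item 3.* Let $\Gamma$ be a connected weighted graph on $n_0$ vertices. Up to normalisation, its uniform sparsest cut value is
$$\phi=\min_S\frac{\mathrm{cut}_\Gamma(S)}{|S|(1-|S|/n_0)},$$
where $S$ ranges over the nonempty proper subsets. Let $m$ be the least integer with $2^m>4\gamma$. By binary search, it suffices to distinguish $\phi\ge\phi_0$ from $\phi\le\phi_0/(8\lambda m)$ for a given $\phi_0$.

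Put $q=n_0^m$ and $\varepsilon=1/(8\lambda q)$. Let $\Sigma$ be the $m$-th Cartesian power of $\Gamma$, scaled by $2/(\varepsilon\phi_0)$, with all its vertices in one group.

Suppose that $\phi\ge\phi_0$. Apply this bound on every axis-parallel line, and use the Efron–Stein inequality for $1_J$. This gives $\varepsilon\,\mathrm{cut}_\Sigma(J)\ge2|J|(1-|J|/q)$, so $\mathrm{opt}_\varepsilon\le2M$.

Suppose that $\phi\le\phi_0/(8\lambda m)$. Products of the two sides of a sparsest cut partition $U$ into $2^m$ nonempty sets $J$, each with $\varepsilon\,\mathrm{cut}_\Sigma(J)\le2m\phi|J|/\phi_0$. For a $\lambda\varepsilon$-sparsifier, Lemma 5(2) gives
$$\sum_a|D_a(J)|\le|J|/4+1/4\le|J|/2 .$$
A light vertex that keeps no edge into $J$ contributes $|J|/M$ to this sum. So at least $M/2$ light vertices keep an edge into each $J$. The size is then at least $2^{m-1}M>2\gamma M$, which separates the two cases. ∎

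In a general code, the skeleton can hold a nearest codeword instance directly.

*Proof of Theorem 3.* Take an instance $(\mathcal C_0,s,d)$ of Theorem 6, of length $N$ and with gap $g\ge8\lambda$. Let $q=N^{\lceil3/\delta\rceil}$ and $\varepsilon=1/(qgd)$.

A codeword of the new code is specified by $a,b\in\mathbf F_2^q$ and $c_1,\dots,c_q\in\mathcal C_0$. It consists of:

- $2q^2$ copies of the string $c_i+b_is$ for each $i\in[q]$ (the *heavy* coordinates);
- the bit $b_i+a_j$ for each $i,j\in[q]$ (the *light* coordinates).

The dimension satisfies $q\le k\le q(N+2)$.

Suppose that $\mathrm{dist}(s,\mathcal C_0)\ge gd$. Keep one copy of each heavy coordinate, with weight $2q^2$. Keep the light coordinates with $i=j$, with weight $q$. On a codeword with $I=\operatorname{supp}a$ and $J=\operatorname{supp}b$, the error is
$$\big|\,2|I||J|-2q|I\cap J|\,\big|\le2q|J| .$$
The heavy coordinates of this codeword weigh at least $2q^2gd|J|=2q|J|/\varepsilon$. Hence $\mathrm{opt}_\varepsilon\le q(N+1)$.

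Suppose that $\mathrm{dist}(s,\mathcal C_0)\le d$, and consider any $\lambda\varepsilon$-sparsifier. Fix $i$, and let $I$ be the set of $j$ for which the light coordinate $(i,j)$ is deleted. Define two codewords, setting all unmentioned data to zero:

- $u$ has $b_i=1$ and $c_i$ nearest to $s$;
- $v$ has $a=1_I$.

Their supports meet in exactly these $|I|$ deleted coordinates. So the quantity $\mathrm{wt}(u)+\mathrm{wt}(v)-\mathrm{wt}(u+v)$ equals $2|I|$ in the code and $0$ in the sparsifier. Therefore
$$|I|\le\lambda\varepsilon\,(\mathrm{wt}(u)+\mathrm{wt}(v))\le\lambda\varepsilon\,(2q^2d+q+q^2)\le4\lambda q/g\le q/2 .$$
This holds for every $i$, so the sparsifier has size at least $q^2/2$.

The ratio between the two sizes is at least $k/(2(N+2)^2)$, which exceeds $k^{1-\delta}$ for large $N$. Item 1 follows from the constant-gap case of Theorem 6. For item 2, we have $\log k=O(\log N)$, so $g=2^{\log^{1-\delta/2}N}$ is at least $8\lambda$ for large $N$. ∎
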